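# Empirical likelihood for the semiparametric additive isotonic regression: a Wilks theorem with finite-sample coverage under exchangeable errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We construct an empirical likelihood confidence region for the regression parameter, or any part of it, in a partly linear model with additive monotone components. If the errors are exchangeable given the covariates, the coverage is at least nominal for every sample size, every design and all monotone components. For i.i.d. data satisfying moment and nonsingularity conditions and two conditions on the design, the log-likelihood ratio has a chi-squared limit. The region is then asymptotically the Wald ellipsoid of an oracle estimator that is efficient for homoscedastic normal errors. These limits allow heteroscedastic errors and dependent covariates, and require neither smoothness nor strict monotonicity. Under a nondegeneracy assumption, one of the two design conditions is necessary for any region to have both the finite-sample coverage and this limiting shape. We also show by example that the chi-squared limit stated by Cheng, Zhao and Li (2012) for their statistic needs correction.

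*AMS subject classifications:* 62G15, 62G08, 62G09, 62F30

*Keywords:* Confidence region; Empirical likelihood; Isotonic regression; Permutation test; Semiparametric additive model

## 1. Introduction

Consider the regression model

$$Y=X'\beta+\sum_{j=1}^J h_j(W_j)+\epsilon, \tag{1.1}$$

where $X\in\mathbb R^p$, $W=(W_1,\dots,W_J)'\in\mathbb R^J$, and the unknown functions $h_j$ are nondecreasing. The model suits problems, such as dose–response studies, in which the direction of a confounder's effect is known but its form is not. Write $\beta=(\theta',\beta^{(2)\prime})'$ and $X=(X^{(1)\prime},X^{(2)\prime})'$, where $\theta\in\mathbb R^q$ is the parameter of interest and $1\le q\le p$.

Least squares estimation in (1.1) was studied by Huang [10] for $J=1$ and by Cheng [3] for general $J$; see also [18,19]. Cheng, Zhao and Li [4] found that the resulting normal approximation undercovers in small samples, and proposed a region based on empirical likelihood (EL) [14]. Their main theorem asserts a chi-squared limit for the EL ratio. It assumes pairwise independent $W_j$ with regular densities, bounded and strictly increasing $h_j$, Lipschitz functions $E(X|W_j)$, bounded $X$, and sub-exponential errors independent of the covariates. It gives no guarantee at a fixed sample size.

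Later work addresses parts of this problem. The balancing weights of Hirshberg and Wager [7] give efficient inference without smoothness of the weighting function, but their guarantee is asymptotic. Armstrong, Kolesár and Kwon [1] obtain finite-sample intervals for normal errors of known variance, given a bound on the nuisance parameter. Lei and Bickel [12] obtain exact tests under exchangeable errors for a finite-dimensional linear nuisance; see also [13,17]. The test in [5] is exact and asymptotically robust to heteroscedasticity when the nuisance covariates are discrete.

Closest to our setting, Hore, Soloff, Barber and Samworth [9] obtain finite-sample tests under monotonicity by swapping observations within ordered pairs. Their method does not use additivity, and this can cost all the power. For example, let $W$ be uniform on the unit square, let $X=W_1W_2$, and let $\epsilon$ be independent of $W$. Then $Y-X\theta$ satisfies their null hypothesis for every $\theta<\theta_0$, although $\theta_0$ is estimable at rate $\sqrt n$.

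In this paper we give one EL region with two properties.

* Under exchangeable errors, its coverage is at least $1-\alpha$ for every $n$, with no condition on the design and no bound on the $h_j$.
* Under the moment, nonsingularity and design conditions C1–C4 below, it obeys a Wilks theorem and is asymptotically the oracle Wald ellipsoid.

Conditions C1–C4 are implied by the assumptions of [4] and are much weaker. To our knowledge, no earlier region for (1.1) has been shown to have both properties. We also identify a condition on the design without which, apart from degenerate cases, the two properties are incompatible.

Several ingredients are borrowed. Constraining one weight vector under all elements of a permutation group is the idea of [12]. Using monotonicity to make a permutation comparison conservative appears in [9]. Our weights are balancing weights in the sense of [1,7]. Blockwise EL is due to [11], EL for moment inequalities is studied in [2], and studentized permutation tests in regression are studied in [6]. The main new step is to prove that weights satisfying *exact* one-sided constraints against the whole additive monotone cone, and against its permuted copies, can approximate the efficient weights.

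Section 2 describes the benchmark given by the normal approximation and re-examines the statistic of [4]. Section 3 constructs the region and states the main results. Section 4 verifies the design conditions for several classes of distributions, and Section 5 concludes. The regularity conditions and all proofs are in the Appendix.

## 2. The normal approximation benchmark

An *additive function* is a sum $\sum_j f_j(W_j)$ with bounded Borel $f_j$. Let $\mathcal A$ be the $L_2$ closure of these functions, and let $\tilde X$ be $X$ minus its componentwise projection on $\mathcal A$. Let $U$ be the residual from the linear regression of $\tilde X^{(1)}$ on $\tilde X^{(2)}$, so that $U=\tilde X$ if $q=p$. Put

$$M=E(UU'),\qquad \Gamma=E(\epsilon^2UU'),\qquad \Sigma=M^{-1}\Gamma M^{-1}.$$

The oracle estimator and its Wald ellipsoids are

$$\tilde\theta=\theta_0+M^{-1}\frac1n\sum_{i=1}^nU_i\epsilon_i,\qquad 
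\mathcal E_n(c)=\{\theta:n(\tilde\theta-\theta)'\Sigma^{-1}(\tilde\theta-\theta)\le c\}. \tag{2.1}$$

If $\epsilon$ is independent of the covariates with variance $\sigma^2$, then $\Sigma=\sigma^2M^{-1}$. This is the information bound for normal errors in the partly linear additive model [20]. Under the assumptions of [4], $\tilde X=X-\sum_jE(X|W_j)$, and $\Sigma$ is the least squares covariance found in [3].

Conditions C1 and C2 in the Appendix require second moments of $X$, first moments of the $h_j(W_j)$, conditionally centered errors of bounded conditional variance, and nonsingular covariance matrices. The other two conditions concern the design. Define the cone

$$\mathcal C_n=\Big\{\Big(\sum_jf_j(W_{ij})\Big)_{i\le n}: f_1,\dots,f_J\text{ nondecreasing}\Big\}.$$

Call observation $i$ *free* if $\mathcal C_n$ contains the $i$th unit vector and its negative. The mean of a free observation can be changed arbitrarily without leaving the model. Let $\rho_n$ be the probability that the first observation is free; it is nonincreasing in $n$. Condition C3 is that $\rho_n\to0$. Condition C4 says that $\tilde X$ is unchanged if $\mathcal A$ is enlarged to all square-integrable limits in probability of additive functions.

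The statistic $l_n(\beta)$ of [4] is the EL ratio for the mean of

$$\Big\{Y_i-X_i'\beta-\sum_j\hat h_j(W_{ij};\beta)\Big\}\Big\{X_i-\sum_j\hat h_j(W_{ij};\beta)\Big\},$$

where the $\hat h_j(\cdot;\beta)$ are isotonic least squares fits. We do not build on it, because its limit is not pivotal even under the assumptions of [4].

**Proposition 2.1.** *Let $p=J=1$ and $h_1(w)=cw$ with $c>0$. Let $W$ be uniform on $[-1,1]$, $X$ uniform on $\{-1,1\}$, and $\epsilon$ standard normal, all independent. Then $l_n(\beta_0)\to_d\chi_1^2/(1+c^2/3)$.*

The difficulty in [4] lies in deducing their (A.6) from their (A.11). The latter compares the sums of two estimating functions, but not their sums of squares.

## 3. The empirical likelihood confidence region

Let $N$ be the largest power of two not exceeding $n^{3/4}$, and put $K=\lfloor n/N\rfloor$ and $\lambda=N^{1/6}$. Divide the first $KN$ observations into $K$ consecutive blocks, and label those in each block by $0,\dots,N-1$. Write $i\oplus g$ for digitwise binary addition modulo two, and $v^g=(v_{i\oplus g})_i$ for $v\in\mathbb R^N$. If $B\le N$ is a power of two, the maps $v\mapsto v^g$, $0\le g<B$, form a group.

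Within a block, let $\hat F_j$ be the empirical distribution function of $W_j$. Set $\kappa_0=-1$ and $\kappa_g=1$ for $g>0$, and define

$$S_{jg}(t;a)=\kappa_g\sum_i a_i1\{W_{i\oplus g,j}>t\},\qquad a\in\mathbb R^N .$$

Let $\mathcal P_B$ be the set of $a$ satisfying

$$0\le S_{jg}(t;a)\le\lambda\hat F_j(t)\{1-\hat F_j(t)\}\qquad(t\in\mathbb R,\ j\le J,\ 0\le g<B), \tag{3.1}$$

$$\sum_ia_iX_i^{(2)}=0,\qquad \sum_ia_iX_{i\oplus g}=0\quad(0<g<B). \tag{3.2}$$

This is a polyhedron containing zero, and (3.1) implies $\sum_i a_i=0$. The lower bound in (3.1) fixes the sign of the bias caused by the $h_j$, and the upper bound limits its size.

Let $x_{kl}\in\mathbb R^N$ contain the values of the $l$th coordinate of $X^{(1)}$ in block $k$. Let $a_{kl}^{\pm}(B)$ be the Euclidean projection of $\pm x_{kl}$ on that block's $\mathcal P_B$. Define $\hat B$ as the largest power of two $B\le N$ for which

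$$\sum_{k,l,\pm}\|a_{kl}^\pm(B)-a_{kl}^\pm(1)\|^2\le B^{-1}\sum_{k,l}\|x_{kl}\|^2, \tag{3.3}$$

and put $a_{kl}^\pm=a_{kl}^\pm(\hat B)$. These weights depend on the covariates only.

For an array $e=(e_1,\dots,e_K)$ of vectors in $\mathbb R^N$ and a sign vector $s\in\{-1,1\}^q$, define

$$R_s(e)=\sup\Big\{\prod_kKp_k:\ p_k\ge0,\ \sum_kp_k=1,\ \sum_kp_k\langle a_{kl}^{s_l},e_k\rangle\le0\ \ (l\le q)\Big\},$$

with $\sup\emptyset=0$. Put $L(e)=\max_s\{-2\log R_s(e)\}$. By Lagrange duality,

$$L(e)=2\max_s\sup_{u\in[0,\infty)^q}\sum_{k=1}^K\log\Big\{1+\sum_lu_l\langle a_{kl}^{s_l},e_k\rangle\Big\}, \tag{3.4}$$

where $\log x=-\infty$ for $x\le0$. Thus $L$ is nondecreasing in every score $\langle a_{kl}^\pm,e_k\rangle$. The usual $t$-statistic lacks this monotonicity, which is our reason for using EL.

Regard the responses as an array, and let $Y^g$ be that array with $g$ applied in every block. Our log-likelihood ratio is

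$$\ell_n(\theta)=L\big((Y_i-X_i^{(1)\prime}\theta)_i\big).$$

For $\alpha\in(0,1)$, let $\hat c_\alpha$ be the $\lfloor\alpha\hat B\rfloor$th largest of $L(Y^1),\dots,L(Y^{\hat B-1})$, with $\hat c_\alpha=\infty$ if $\alpha\hat B<1$. The confidence region is

$$\mathcal R=\{\theta:\ell_n(\theta)\le\hat c_\alpha\}. \tag{3.5}$$

It requires no estimate of the $h_j$ or of $\Sigma$, and no search over $\beta^{(2)}$. The constants $N$ and $\lambda$ are fixed functions of $n$. Write $\chi_q^2(\alpha)$ for the upper $\alpha$-quantile of $\chi^2_q$.

**Theorem 3.1.** *Let (1.1) hold with nondecreasing $h_1,\dots,h_J$.*

*(i) If $\epsilon_1,\dots,\epsilon_n$ are exchangeable given the covariates, then for every $n$ and every design,*

$$P\{\theta_0\in\mathcal R\mid (X_i,W_i)_{i\le n}\}\ge1-\alpha. \tag{3.6}$$

*(ii) If the observations are i.i.d. and C1–C4 hold, then, with or without conditional exchangeability,*

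$$\ell_n(\theta_0)\to_d\chi_q^2,\qquad \hat c_\alpha\to_P\chi_q^2(\alpha), \tag{3.7}$$

*and for every $\eta>0$,*

$$P\big\{\mathcal E_n(\chi_q^2(\alpha)-\eta)\subset\mathcal R\subset\mathcal E_n(\chi_q^2(\alpha)+\eta)\big\}\to1. \tag{3.8}$$

The cases $q=p$ and $q<p$ replace Theorems 3.1 and 3.2 of [4], and linear combinations of $\beta$ are covered by reparametrization. Both parts of the theorem apply under the assumptions of [4]. Part (i) needs no moments of the errors. Part (ii) allows the $h_j$ to be unbounded and to have jumps and flat pieces.

No other construction can dispense with C3.

**Theorem 3.2.** *Let the covariates be i.i.d. Suppose that C1 holds, that $P(U\ne0\mid W)>0$ almost surely, and that C3 fails. Let the errors be independent standard normal variables, independent of the covariates. Then there are bounded nondecreasing $h_1,\dots,h_J$ at which (3.8) fails for every sequence of regions that satisfies (3.6) for all $\beta$ and all nondecreasing components.*

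Hence, among designs satisfying C1, C4 and $P(U\neq0\mid W)>0$ almost surely, (3.6) and (3.8) can be achieved together if and only if $\rho_n\to0$.

## 4. Conditions on the design

Let $P_W$ be the law of $W$ and let $P_1,\dots,P_J$ be its marginals.

**Proposition 4.1.** *Suppose that $E\|X\|^2<\infty$. Then C3 and C4 hold in each of the following cases.*

*(a) $P_W\ge cQ$ for some $c>0$ and some law $Q$ with marginals $P_j$ and pairwise independent coordinates.*

*(b) $J=2$ and $P_W\ll P_1\otimes P_2$.*

*(c) $P_W\ll P_1\otimes\dots\otimes P_J$, and the components of $E(X|W)$ belong to $\mathcal A$.*

Case (a) contains every design with $J=1$ and every pairwise independent design, including discrete ones. It also contains every density on a box that is bounded away from zero and infinity. Case (b) contains every bivariate Lebesgue density. Case (c) contains nondegenerate jointly normal covariates, and any $X$ that is independent of a $W$ having a density.

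Condition C3 fails if $W_1$ is continuous and $W_2=-W_1$, since then $\mathcal C_n=\mathbb R^n$.

## 5. Conclusion

Under exchangeable errors and C1–C4, a finite-sample guarantee over all monotone components has no first-order cost in the size of the confidence region. The limits in Theorem 3.1(ii) are for a fixed distribution with fixed $p$ and $J$. We have not shown that C4 is necessary, and we have not studied the numerical performance of the region. In small samples it can be conservative, and it is the whole space when $\hat B<1/\alpha$. The exponents defining $N$ and $\lambda$ were chosen for convenience. Since (3.6) holds for any choice, it would be useful to optimize them.

## Appendix

### Regularity conditions C1–C4

The observations are i.i.d. from a fixed law. Call a square-integrable random variable $\xi$ *admissible* if $E(\xi\phi)=0$ for every square-integrable limit in probability $\phi$ of additive functions.

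**C1.** $E\|X\|^2<\infty$ and $E(\tilde X\tilde X')$ is positive definite.

**C2.** $E(\epsilon|X,W)=0$, $E(\epsilon^2|X,W)\le\bar\sigma^2<\infty$, $\Gamma$ is positive definite, and $E|h_j(W_j)|<\infty$ for all $j$.

**C3.** $\rho_n\to0$.

**C4.** The components of $\tilde X$ are admissible.

We begin with a version of the usual EL expansion [14]. Let $O_s=\{t\in\mathbb R^q:s_lt_l\ge0\text{ for all }l\}$.

**Lemma A.1.** *Let $\zeta_k$ and $z_k^s$ be triangular arrays of random $q$-vectors. Suppose that $\sum_k\zeta_k\zeta_k'\to_P\Psi$, a positive definite matrix, and that $\max_k\|\zeta_k\|=o_P(1)$. Suppose also that, for some $Z_n=O_P(1)$ and every $s$,*

$$\sum_k\|z_k^s-\zeta_k\|^2=o_P(1),\qquad\sum_kz_k^s=Z_n+o_P(1).$$

*Then*

$$2\max_s\sup_{t\in O_s}\sum_k\log(1+t'z_k^s)=Z_n'\Psi^{-1}Z_n+o_P(1).$$

*The conclusion is uniform in an additional parameter if the hypotheses are.*

**Proof.** By the Cauchy–Schwarz inequality, $\sum_kz_k^sz_k^{s\prime}\to_P\Psi$, and also $\max_k\|z_k^s\|=o_P(1)$. Taylor expansion gives

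$$2\sum_k\log(1+t'z_k^s)=2t'Z_n-t'\Psi t+o_P(1)$$

uniformly on each ball about zero. If the radius is large, then with probability close to one the ball contains $\Psi^{-1}Z_n$ and the left side is negative on its boundary. That side is concave and vanishes at zero, so it is also negative outside the ball. The orthants cover $\mathbb R^q$, and the result follows. □

From here on, except in the proof of Proposition 2.1, we transform $W_j$ by the map $w\mapsto P(W_j<w)+\frac12P(W_j=w)$. This map is strictly increasing on a set of probability one, so it changes neither the procedure nor the conditions. After the transformation, every atom of $W_j$ is an isolated point of the support of $W_j$. Let $\mathcal S$ be the support of $W$.

A *certificate* is a signed measure $\nu$ of total mass zero, carried by finitely many points of $\mathcal S$, such that

* two of these points share their $j$th coordinate only if it is an atom of $W_j$;
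* $\nu(w_j>t)\le0$ for all $j$ and $t$.

Let $\Omega_j$ be the union, over all certificates, of the interiors of the sets $\{t:\nu(w_j>t)<0\}$. Define

$$\mathcal F=\{w:\text{for some }j,\ w_j\text{ is neither in }\Omega_j\text{ nor an atom of }W_j\}.$$

**Lemma A.2.** *Almost surely, every observation with $W_i\in\mathcal F$ is free. In particular, C3 implies $P(W\in\mathcal F)=0$.*

**Proof.** The cone $\mathcal C_n$ is finitely generated, and its polar is

$$\mathcal C_n^\circ=\Big\{b:\sum_ib_i=0,\ \sum_ib_i1\{W_{ij}>t\}\le0\text{ for all }j,t\Big\}.$$

By the bipolar theorem, observation $i$ is free exactly when $b_i=0$ for all $b\in\mathcal C_n^\circ$.

Almost surely the sample lies in $\mathcal S$ and has ties only at atoms. Also, almost surely no nonatomic value $W_{ij}$ is among the countably many endpoints of components of $\Omega_j$. On this event, $\nu=\sum_i b_i\delta_{W_i}$ is a certificate for every $b\in\mathcal C_n^\circ$.

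Suppose that $W_{ij}$ is neither in $\Omega_j$ nor an atom. The step function $t\mapsto\nu(w_j>t)$ must vanish immediately to the left and right of $W_{ij}$, since otherwise $W_{ij}$ would be such an endpoint. Its jump there is $-b_i$, so $b_i=0$. □

The next lemmas concern one block, with $B$ fixed and $N\to\infty$. When $i$ runs through a residue class modulo $B$, the tuples of observations indexed by $(i\oplus g)_{g<B}$ are i.i.d. and have independent entries. Laws of large numbers therefore apply to averages over these tuples.

**Lemma A.3.** *Let $T_j\subset\Omega_j$ be compact. There is a constant $C$ such that, with probability tending to one, some $b\in\mathbb R^N$ satisfies $\max_i|b_i|\le C/N$ and*

$$1\{t\in T_j\}\le S_{jg}(t;b)\le2C\hat F_j(t)\{1-\hat F_j(t)\}\qquad(t\in\mathbb R,\ j\le J,\ g<B).$$

**Proof.** Take a nonzero certificate $\nu=\nu^+-\nu^-$, scaled so that its positive and negative parts are probability measures. Choose $r>0$ so small that, for every $j$, distinct $j$th coordinates of its points differ by more than $2r$. Require also that any such coordinate which is an atom is more than $r$ from the rest of the support of $W_j$.

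Let $O(w)$ be the open supremum-norm ball in $\mathcal S$ with center $w$ and radius $r$. A *spread* of $\nu$ is obtained by redistributing the mass at each $w$ over $O(w)$, keeping its sign. Every spread $\nu'$ satisfies

$$\nu'(w_j>t)\le\max_{|t'-t|\le r}\nu(w_j>t')\le0. \tag{A.1}$$

Indeed, at most one $j$th coordinate value is at distance less than $r$ from $t$. If there is none, or if it is an atom, the tail mass is unchanged. Otherwise that value belongs to a single point, and $\nu'(w_j>t)$ lies between $\nu(w_j>t-r)$ and $\nu(w_j>t+r)$.

Consider the signed measure

$$\mu=\nu^+\otimes(\nu^-)^{\otimes(B-1)}-\nu^-\otimes(\nu^+)^{\otimes(B-1)}.$$

For each of its points $(w^0,\dots,w^{B-1})$, divide its mass equally among the indices $i$ with $W_{i\oplus g}\in O(w^g)$ for all $g<B$. With probability tending to one, each of these finitely many index sets has at least $cN$ elements, for some $c>0$. The resulting vector $b$ has sum zero and entries of order $1/N$.

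The measure $\sum_ib_i\delta_{W_{i\oplus g}}$ is a spread of $\nu$ when $g=0$, and the negative of a spread when $g>0$. By (A.1), all $S_{jg}(t;b)$ are nonnegative.

Given $t_0\in T_j$, choose $\nu$ with $\nu(w_j>t)<0$ near $t_0$, and take $r$ small. Then (A.1) bounds $S_{jg}(t;b)$ below by a positive constant on a fixed neighborhood of $t_0$, for all $g<B$. Finitely many such neighborhoods cover the $T_j$. A positive combination of the corresponding vectors gives the required lower bound.

Finally, $\sum_ib_i=0$ and $|b_i|\le C/N$ imply $S_{jg}\le C\min(\hat F_j,1-\hat F_j)\le2C\hat F_j(1-\hat F_j)$. □

**Lemma A.4.** *If $\xi$ is admissible, then $\inf_fE\{(\xi-f)^2\wedge\tau^2\}\to E\xi^2$ as $\tau\to\infty$, where $f$ ranges over the additive functions.*

**Proof.** The infimum is nondecreasing in $\tau$ and at most $E\xi^2$. If the claim fails, there are $c>0$ and additive $f_m$ with $E\{(\xi-f_m)^2\wedge4^m\}\le E\xi^2-c$.

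Put $e_m=(\xi-f_m)1\{|\xi-f_m|\le2^m\}$. Then $Ee_m^2\le E\xi^2-c$, and $\xi-e_m=f_m$ outside an event of probability at most $4^{-m}E\xi^2$. By weak compactness and Mazur's lemma, there are finite convex combinations $\bar e_m$ of $e_m,e_{m+1},\dots$ that converge in $L_2$ to some $e$ with $Ee^2\le E\xi^2-c$.

Each $\xi-\bar e_m$ equals an additive function outside an event of probability $O(4^{-m})$. Admissibility therefore gives $E\xi(\xi-e)=0$. This contradicts the Cauchy–Schwarz inequality. □

The next lemma is the central approximation result.

**Lemma A.5.** *Suppose that $P(W\in\mathcal F)=0$. Let $(\xi_i,W_i)$ be i.i.d. copies of $(\xi,W)$, with $\xi$ admissible, and fix $g_0<B$. There is a vector $a$ satisfying (3.1), with $\lambda/2$ in place of $\lambda$, such that*

$$\sum_i(a_i-\xi_{i\oplus g_0})^2=o_P(N).$$

*Consequently, C3 is equivalent to $P(W\in\mathcal F)=0$.*

**Proof.** Write $v_i=\xi_{i\oplus g_0}$ and fix $\eta>0$. By Lemma A.4, choose $\tau$ so that

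$$\inf_fE\{(\xi-f)^2\wedge\tau^2\}\ge E\xi^2-\eta. \tag{A.2}$$

Since $P(W\in\mathcal F)=0$, there are sets $G_j$ with $\tau^2B\sum_jP(W_j\notin G_j)\le\eta$, where $G_j$ consists of finitely many atoms and a finite union $T_j$ of compact intervals in $\Omega_j$.

Cut the components of $G_j$ at the quantiles of $W_j$ whose orders are multiples of $N^{-7/8}$, making each cut point a cell of its own. This partitions $G_j$ into $O(N^{7/8})$ cells. Each cell is either a single point or an interval in $T_j$ of probability at most $N^{-7/8}$. By Chernoff's bound, with probability tending to one every cell of the second kind contains at most $2N^{1/8}$ observations.

Let $\mathcal L$ be the linear span of the functions

$$(w^0,\dots,w^{B-1})\mapsto1\{w_j^g\in I\},$$

where $j\le J$, $g<B$ and $I$ is a cell of $G_j$. For $f\in\mathcal L$, write $f_i=f((W_{i\oplus g})_{g<B})$. Let $\omega_i$ be the indicator that $W_{i\oplus g,j}\in G_j$ for all $j$ and all $g<B$.

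Let $H$ be the Huber function, with $H(0)=0$ and $H'(x)=(-\tau)\vee(x\wedge\tau)$. Choose $\hat f\in\mathcal L$ to minimize $\sum_i\omega_iH(v_i-f_i)$, and set

$$a_i^0=\omega_iH'(v_i-\hat f_i).$$

The first-order conditions give $\sum_ia_i^0f_i=0$ for all $f\in\mathcal L$. Thus, for each $(j,g)$, the vector $a^0$ sums to zero over every cell and vanishes outside the cells. Only a cell split by $t$ can contribute to $S_{jg}(t;a^0)$. Hence, with probability tending to one,

$$|S_{jg}(t;a^0)|\le2\tau N^{1/8}1\{t\in T_j\}\quad\text{for all }j,g,t. \tag{A.3}$$

We next show that $a^0$ is close to $v$. Since $\langle a^0,v\rangle=\sum_i a_i^0(v_i-\hat f_i)\ge\|a^0\|^2$,

$$\|v-a^0\|^2\le\|v\|^2-\|a^0\|^2
=\|v\|^2-\sum_i\omega_i\{(v_i-\hat f_i)^2\wedge\tau^2\}. \tag{A.4}$$

The functions $H'(v_i-f_i)$, $f\in\mathcal L$, form a bounded VC-subgraph class of index $O(N^{7/8})$ [16, Lemmas 2.6.15 and 2.6.18]. Their $L_2$ covering numbers at radius $\delta\tau$ have logarithm $O(N^{7/8}\log(2/\delta))$ for $0<\delta<1$, uniformly over probability measures [16, Theorem 2.6.7]. Squaring is Lipschitz on $[-\tau,\tau]$. The entropy maximal inequality [16, Theorem 2.14.1], applied in each residue class, gives

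$$\sup_{f\in\mathcal L}\Big|\frac1N\sum_i\{(v_i-f_i)^2\wedge\tau^2\}-E\{(v_0-f_0)^2\wedge\tau^2\}\Big|=O_P(N^{-1/16}).$$

Given the observations with labels $g\ne g_0$, the variable $f_0$ is an additive function of the covariates of observation $g_0$. So the expectation above is at least $E\xi^2-\eta$, by (A.2). Also, $\tau^2N^{-1}\sum_i(1-\omega_i)\le\eta+o_P(1)$. Now (A.4) yields

$$\|v-a^0\|^2\le N\{2\eta+o_P(1)\}.$$

Take $b$ from Lemma A.3 and put $a=a^0+2\tau N^{1/8}b$. By (A.3), with probability tending to one,

$$0\le S_{jg}(t;a)\le8\tau CN^{1/8}\hat F_j(t)\{1-\hat F_j(t)\},$$

and $\|a-a^0\|^2=O(N^{-3/4})$. Since $N^{1/8}=o(\lambda)$ and $\eta$ is arbitrary, the squared distance from $v$ to the required constraint set is $o_P(N)$.

For the last assertion, take $B=1$ and let $\xi$ be a symmetric random sign independent of $W$. Then $a\in\mathcal C_N^\circ$, so $a$ vanishes at every free observation. The number of free observations is therefore $o_P(N)$. Hence $\rho_N\to0$ along powers of two, and C3 follows by monotonicity. The converse is Lemma A.2. □

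Let $u_{kl}\in\mathbb R^N$ contain the values of the $l$th coordinate of $U$ in block $k$.

**Lemma A.6.** *Under C1, C3 and C4, $\hat B\to_P\infty$ and*

$$\Delta_n^2:=\frac1n\sum_{k,l,\pm}\|a_{kl}^\pm\mp u_{kl}\|^2\to_P0 .$$

**Proof.** Fix $B$, a block, a coordinate and a sign. Write $x=\pm x_{kl}$ and $u=\pm u_{kl}$.

*Step 1: a point of $\mathcal P_B$ near $u$.* Let $D_i$ stack $X_i^{(2)}$ and $X_{i\oplus g}$ for $0<g<B$, and let $\tilde D_i$ be the same stack formed from $\tilde X$. Then (3.2) reads $\sum_ia_iD_i=0$. We have $E(u_iD_i)=0$. Moreover, $E(D_i\tilde D_i')=E(\tilde D_i\tilde D_i')$ is block diagonal and invertible by C1.

Apply Lemma A.5 to $u$, obtaining $\bar a$, and to each coordinate of $\pm\tilde D_i$, obtaining vectors $a^{m,\pm}$. Then $N^{-1}\sum_i\bar a_iD_i\to_P0$. The vectors $N^{-1}\sum_ia_i^{m,\pm}D_i$ converge in probability to plus and minus the columns of an invertible matrix. With probability tending to one, their convex hull therefore contains a fixed ball about zero.

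It follows that there are $c_{m,\pm}\ge0$, with sum $o_P(1)$, such that

$$a^*=\bar a+\sum_{m,\pm} c_{m,\pm}a^{m,\pm}$$

satisfies (3.2). If $D_i$ is empty, take $a^*=\bar a$. When the coefficients sum to at most one, $a^*$ also satisfies (3.1). Thus $a^*\in\mathcal P_B$ with probability tending to one, and $\|a^*-u\|^2=o_P(N)$.

*Step 2: the projection of $x$ is near $u$.* Let $a$ be this projection. Since $0\in\mathcal P_B$, we have $\|a\|\le\|x\|$. The entries of $x-u$ have the form $m(W_i)+\gamma'X_i^{(2)}$ with $m\in\mathcal A$.

Approximate $m$ in $L_2$ by a finite linear combination $f$ of a constant and indicators $1\{w_j>t\}$. By (3.1), $\sum_i(a_i^*-a_i)f(W_i)=O(\lambda)=o(N)$. Together with (3.2) and the Cauchy–Schwarz inequality, this gives $\langle x-u,a^*-a\rangle=o_P(N)$. The projection inequality $\langle x-a,a^*-a\rangle\le0$ now implies

$$\|a^*-a\|^2\le\|a^*-u\|\,\|a^*-a\|+o_P(N).$$

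Hence $\|a-u\|^2=o_P(N)$.

*Step 3: all blocks.* The variables $N^{-1}\|a-u\|^2$ are bounded by $2N^{-1}(\|x\|^2+\|u\|^2)$, so they are uniformly integrable and tend to zero in mean. The blocks are identically distributed. Therefore, for every fixed $B$,

$$\sum_{k,l,\pm}\|a_{kl}^\pm(B)\mp u_{kl}\|^2=o_P(n).$$

Since $n^{-1}\sum_{k,l}\|x_{kl}\|^2\to_PE\|X^{(1)}\|^2>0$, each fixed $B$ satisfies (3.3) with probability tending to one. Thus $\hat B\to_P\infty$. Combining (3.3) at $\hat B$ with the last display at $B=1$ gives $\Delta_n\to_P0$. □

**Proof of Theorem 3.1.** *Part (i).* In one block, let $t_1<t_2<\cdots$ be the distinct values of $W_j$. For $a\in\mathcal P_{\hat B}$ and $g<\hat B$, summation by parts gives

$$\kappa_g\sum_ia_ih_j(W_{i\oplus g,j})=\sum_rS_{jg}(t_r;a)\{h_j(t_{r+1})-h_j(t_r)\}.$$

By (3.1),

$$0\le\kappa_g\sum_ia_ih_j(W_{i\oplus g,j})\le\frac{\lambda}{2N^2}\sum_{i,i'}|h_j(W_{ij})-h_j(W_{i'j})|\le\frac\lambda N\sum_i|h_j(W_{ij})|. \tag{A.5}$$

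The first inequality, (3.2) and the monotonicity of (3.4) imply

$$\ell_n(\theta_0)\le L(\epsilon),\qquad L(Y^g)\ge L(\epsilon^g)\quad(0<g<\hat B).$$

Let $m=\lfloor\alpha\hat B\rfloor$. If $\theta_0\notin\mathcal R$, it follows that

$$\#\{0\le g<\hat B:L(\epsilon^g)\ge L(\epsilon)\}\le m. \tag{A.6}$$

Given the covariates, $L$ and $\hat B$ are fixed. By the group property, at most $m$ of the $\hat B$ arrays $\epsilon^{g_0}$ satisfy (A.6) when substituted for $\epsilon$. These arrays all have the same conditional law. Thus (A.6) has conditional probability at most $m/\hat B\le\alpha$.

*Part (ii), Step 1: oracle scores.* Put

$$\zeta_k^g=n^{-1/2}\sum_iU_{ki}\epsilon_{k,i\oplus g}=n^{-1/2}\sum_iU_{k,i\oplus g}\epsilon_{ki},\qquad Z^g=\sum_k\zeta_k^g .$$

Let $\Gamma_0=\Gamma$, and let $\Gamma_g=(E\epsilon^2)M$ for $g>0$. These matrices are positive definite.

Given the covariates, the errors are independent and centered, so $\mathrm{Var}(\zeta_k^g)=(N/n)\Gamma_g$. If $g'\notin\{0,g\}$, then $U_{i\oplus g'}$ is centered and independent of $(U_{i\oplus g},\epsilon_i)$. Hence $\zeta_k^g$ and $\zeta_k^{g'}$ are uncorrelated whenever $g\ne g'$.

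Fix a power of two $B_0$ and apply the central limit theorem to consecutive groups of $B_0$ observations. Since $KN/n\to1$,

$$(Z^g)_{g<B_0}\ \text{converges in law to independent }N(0,\Gamma_g)\text{ vectors}. \tag{A.7}$$

Likewise, $(n/N)^{1/2}\zeta_1^g\to_d N(0,\Gamma_g)$ with constant second moments, so its squared norms are uniformly integrable. The blocks are i.i.d. and $K\to\infty$. Therefore, for fixed $g$,

$$\sum_k\zeta_k^g\zeta_k^{g\prime}\to_P\Gamma_g,\qquad\max_k\|\zeta_k^g\|\to_P0. \tag{A.8}$$

*Step 2: observed scores.* Define $z_k^s(e)=n^{-1/2}(s_l\langle a_{kl}^{s_l},e_k\rangle)_{l\le q}$. By (3.4), $L(e)$ is the maximum considered in Lemma A.1 for these vectors. Write $z_k^{s,0}$ for their value at the residual array for $\theta_0$, and $z_k^{s,g}=z_k^s(Y^g)$ for $g>0$.

For $g<\hat B$, (3.2) shows that $z_k^{s,g}-\zeta_k^g$ is the sum of a term from the $h_j$ and a term from the errors. By (A.5), the norms of the first terms sum to $O_P(\lambda\sqrt n/N)=O_P(n^{-1/8})$, uniformly in $g$.

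The second terms have coordinates $n^{-1/2}\langle s_la_{kl}^{s_l}-u_{kl},\epsilon_k^g\rangle$. Given the covariates, they are centered and independent over $k$, with total variance at most $\bar\sigma^2\Delta_n^2$. Lemma A.6 gives

$$\Big\|\sum_k(z_k^{s,g}-\zeta_k^g)\Big\|+\sum_k\|z_k^{s,g}-\zeta_k^g\|^2=o_P(1). \tag{A.9}$$

The same argument applies to any random $g<\hat B$ that is independent of the errors given the covariates.

*Step 3: the likelihood ratio.* Put $\delta=\sqrt n(\theta_0-\theta)$. The scores at $\theta$ are $z_k^{s,0}+H_k^s\delta$, where $H_k^s$ has entries $n^{-1}s_l\langle a_{kl}^{s_l},x_{kl'}\rangle$. By Lemma A.6,

$$\sum_kH_k^s\to_PE(UX^{(1)\prime})=M.$$

Also, $\|H_k^s\|\le n^{-1}\sum_l\|x_{kl}\|^2$. These bounds have sum $O_P(1)$ and, by uniform integrability of block averages, maximum $o_P(1)$. Hence $\sum_k\|H_k^s\|^2=o_P(1)$.

Lemma A.1 now gives, uniformly for bounded $\delta$,

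$$\ell_n(\theta)=(Z^0+M\delta)'\Gamma^{-1}(Z^0+M\delta)+o_P(1)
=n(\tilde\theta-\theta)'\Sigma^{-1}(\tilde\theta-\theta)+o_P(1). \tag{A.10}$$

The second equality uses $n-KN=o(n)$. Taking $\delta=0$ proves the first limit in (3.7).

Choose $r_n\to\infty$ so slowly that (A.10) holds uniformly on $\|\delta\|\le r_n$. For $\|\delta\|>r_n$, fix $c>0$, put $t=c\delta/\|\delta\|^2$, and choose $s$ with $t\in O_s$. Uniformly over these $\delta$, the numbers $t'(z_k^{s,0}+H_k^s\delta)$ have sum at least $c\lambda_{\min}(M)-o_P(1)$ and sum of squares $o_P(1)$. Since $\log(1+x)\ge x-x^2$ for $|x|\le1/2$ and $c$ is arbitrary,

$$\inf_{\|\delta\|>r_n}\ell_n(\theta)\to_P\infty. \tag{A.11}$$

The quadratic form in (A.10) also diverges uniformly on this set.

*Step 4: the critical value.* We adapt Hoeffding's second-moment argument [8] to the random group size $\hat B$. Write $\Xi^g=(\zeta_k^g)_{k\le K}$. For a bounded measurable $\varphi$, put

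$$A_B=\frac1{B-1}\sum_{0<g<B}\varphi(\Xi^g),\qquad B=2,4,\dots,N.$$

This is a reverse martingale. To see this, relabel every block by an invertible linear map $T$, over the field of two elements, of the lowest $\log_2(2B)$ binary digits. The relabeling preserves the law of the data, sends $\Xi^g$ to $\Xi^{Tg}$, and fixes $A_{2B},A_{4B},\dots$. These maps act transitively on $\{1,\dots,2B-1\}$. So all the $\varphi(\Xi^g)$ with $0<g<2B$ have the same conditional mean given $A_{2B},A_{4B},\dots$, and that mean must be $A_{2B}$.

Doob's inequality yields

$$E\max_{B\ge B_0}A_B^2\le4EA_{B_0}^2. \tag{A.12}$$

Given the data, draw $g^*$ uniformly from $\{1,\dots,\max(\hat B,2)-1\}$. Applying (A.12) with $B_0=2$ to the indicator of a measurable set $D$ gives

$$P(\Xi^{g^*}\in D)\le2P(\Xi^1\in D)^{1/2}.$$

Thus $Z^{g^*}=O_P(1)$, and (A.8) holds at $g^*$ with limit $\Gamma_1$. Relation (A.9) also holds at $g^*$. Writing $Q^g=Z^{g\prime}\Gamma_1^{-1}Z^g$, Lemma A.1 gives

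$$L(Y^{g^*})-Q^{g^*}\to_P0. \tag{A.13}$$

Next take $\varphi(\Xi^g)=1\{Q^g\le x\}-P(\chi_q^2\le x)$. By (A.7), the upper limit of the right side of (A.12) is at most $1/(B_0-1)$. Since $B_0$ is arbitrary and $\hat B\to_P\infty$, the empirical distribution function of $Q^1,\dots,Q^{\hat B-1}$ converges in probability at each $x$ to that of $\chi_q^2$. By (A.13), so does that of $L(Y^1),\dots,L(Y^{\hat B-1})$.

Hence $\hat c_\alpha\to_P\chi_q^2(\alpha)$. Together with (A.10) and (A.11), this proves (3.8). □

**Proof of Theorem 3.2.** By Lemma A.5, $P(W\in\mathcal F)>0$. We can therefore choose $v$ with $v'Mv=1$ and $E\{(v'U)^21_{\mathcal F}(W)\}>0$.

Write $v'X^{(1)}=v'U+m(W)+\gamma'X^{(2)}$ with $m\in\mathcal A$. Approximate $m$ by a finite linear combination $f$ of a constant and indicators $1\{w_j>t\}$, so closely that

$$D=v'X^{(1)}-f(W)-\gamma'X^{(2)}\quad\text{satisfies}\quad \tau^2:=E\{D^21_{\mathcal F^c}(W)\}<1 .$$

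Let $h=\sum_jh_j$ be the sum of the indicators that occur in $f$.

Fix $\mu>0$ and put $\theta_n=\theta_0-\mu v/\sqrt n$. Given the covariates, compare the true parameter with the one whose linear part is $(\theta_n,\ \beta_0^{(2)}+\mu\gamma/\sqrt n)$ and whose nonparametric part takes the values

$$h(W_i)+\mu n^{-1/2}\{f(W_i)+D_i1_{\mathcal F}(W_i)\}.$$

For large $n$, the function $h+\mu n^{-1/2}f$ has nondecreasing components. The displayed vector then lies in $\mathcal C_n$ almost surely, by Lemma A.2.

The two mean vectors differ by $\mu n^{-1/2}(D_i1_{\mathcal F^c}(W_i))_i$, whose norm tends to $\tau\mu$. For any regions $\mathcal R_n$ satisfying (3.6), the Neyman–Pearson lemma gives

$$\limsup_nP(\theta_n\notin\mathcal R_n)\le\Phi\{\tau\mu+\Phi^{-1}(\alpha)\}$$

under the true parameter, where $\Phi$ is the standard normal distribution function.

Here $\Sigma=M^{-1}$, so the quadratic form in (2.1) at $\theta_n$ has a noncentral $\chi_q^2$ limit with noncentrality $\mu^2$. Thus (3.8) would imply

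$$\liminf_nP(\theta_n\notin\mathcal R_n)\ge\Phi\{\mu-\chi_q^2(\alpha)^{1/2}\}.$$

Since $\tau<1$, these bounds are incompatible for large $\mu$. □

**Proof of Proposition 2.1.** Write $h_i=cW_i$, $\hat h_i=\hat h_1(W_i;\beta_0)$, $d_i=h_i-\hat h_i$ and $\hat\epsilon_i=\epsilon_i+d_i$. For a bounded monotone mean and i.i.d. normal errors, isotonic least squares satisfies $\sum_id_i^2=O_P(n^{1/3})$ [21]. Also, $\max_i|\hat h_i|\le c+\max_i|\epsilon_i|=O_P(\sqrt{\log n})$.

Put $z_i=n^{-1/2}\hat\epsilon_i(X_i-\hat h_i)$ and $\zeta_i=n^{-1/2}\epsilon_i(X_i-h_i)$. Then

$$z_i-\zeta_i=n^{-1/2}d_i(X_i-\hat h_i+\epsilon_i),$$

so $\sum_i(z_i-\zeta_i)^2=o_P(1)$. Moreover, $\sum_i\zeta_i^2\to_P1+c^2/3$ and $\max_i|\zeta_i|=o_P(1)$.

Projection on a cone gives $\sum_i\hat\epsilon_i\hat h_i=0$. The $X_i$ are centered and independent of the $d_i$, so

$$\sum_iz_i=n^{-1/2}\sum_i\hat\epsilon_iX_i=n^{-1/2}\sum_i\epsilon_iX_i+o_P(1)\to_dN(0,1).$$

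Now apply Lemma A.1 with $z_i^s=z_i$. □

**Proof of Proposition 4.1.** *Condition C3.* By Lemma A.5, it suffices to show that $P(W\in\mathcal F)=0$. Let $F_j$ be the distribution function of $W_j$. Use the probability integral transform, with independent randomization at atoms, to write $W_j=F_j^{-1}(V_j)$ with $V_j$ uniform. Then $W_j>t$ exactly when $V_j>F_j(t)$.

In case (a), the $V_j$ are pairwise independent under $Q$. For small $\delta>0$, define

$$D^-=\{\min_jV_j<\delta,\ \max_jV_j\le1-\delta\},\qquad D^+=\{\max_jV_j>1-\delta,\ \min_jV_j\ge\delta\}.$$

The probability that two coordinates fall outside $[\delta,1-\delta]$ is $O(\delta^2)$. Hence $Q(D^\pm)=J\delta+O(\delta^2)$ and, uniformly for $x\in[\delta,1-\delta]$,

$$Q(V_j>x,\,D^-)=(J-1)\delta(1-x)+O(\delta^2),$$
$$Q(V_j>x,\,D^+)=\delta+(J-1)\delta(1-x)+O(\delta^2).$$

The conditional tail probabilities therefore differ by $-1/J+O(\delta)$.

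Let $\nu$ be the empirical law of $W$ in a large sample from $Q(\cdot|D^-)$, minus that in an independent large sample from $Q(\cdot|D^+)$. By the Glivenko–Cantelli theorem, we may take $\nu(w_j>t)<0$ whenever $\delta\le F_j(t)\le1-\delta$. If $F_j(t)<\delta$, the second empirical tail equals one. If $F_j(t)>1-\delta$, the first equals zero.

Since $Q\ll P_W$, these points almost surely lie in $\mathcal S$ and have ties only at atoms. So $\nu$ is a certificate. Letting $\delta\to0$ shows that $\Omega_j$ contains every point strictly between the endpoints of the support of $W_j$. Each endpoint is an atom or has probability zero, which proves the claim.

In cases (b) and (c), $V$ has a Lebesgue density. By the Lebesgue density theorem, for almost every value $v$ of $V$, the open orthants below and above $v$ both have positive probability. Draw a point from the law of $V$ conditioned on each orthant, and let $W^-\le w\le W^+$ be the images of these two points and of $v$. Almost surely the inequalities are strict in each coordinate where $w_j$ is not an atom. Then $\delta_{W^-}-\delta_{W^+}$ is a certificate, and every such $w_j$ lies in $\Omega_j$.

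*Condition C4.* Let additive functions $f_m$ converge in probability to $\phi\in L_2$, which is then a function of $W$. In case (c), $\tilde X=X-E(X|W)$ is orthogonal to $\phi$. In the other two cases we show that $\phi\in\mathcal A$.

In case (a), put $G=\{|f_m-\phi|\le1\}$ and $\tau=Q(G^c)^{1/2}$, so that $\tau\to0$ as $m\to\infty$. Define

$$G_j=\{t:Q(G^c|W_j=t)\le\tau\},\qquad G'=G\cap(G_1\times\dots\times G_J).$$

Markov's inequality gives $P_j(G_j^c)\le\tau$, and so $Q(G'^c)\le(J+1)\tau$. Pairwise independence gives $Q(G'^c|W_j=t)\le J\tau$ for almost every $t\in G_j$.

Form $f_m^*$ by replacing the $j$th component of $f_m$, outside $G_j$, by its mean over $G_j$. Then $f_m^*$ is a constant plus $J$ centered terms, the $j$th of which vanishes outside $G_j$. These $J+1$ terms are orthogonal under $Q$. By the Cauchy–Schwarz inequality,

$$E_Q(f_m^{*2}1_{G'^c})\le(J+1)^2\tau E_Qf_m^{*2}.$$

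Since $P_W$ and $Q$ have the same marginals, it follows for large $m$ that

$$Ef_m^{*2}\le(J+1)E_Qf_m^{*2}\le2(J+1)E_Q(f_m^21_G)\le2(J+1)c^{-1}E(|\phi|+1)^2 .$$

Also, $P(f_m^*\ne f_m)\le J\tau$. Thus $f_m^*$ is bounded in $L_2$ and converges to $\phi$ in probability, hence weakly. Therefore $\phi\in\mathcal A$.

Case (b) uses a closure property due to Rüschendorf and Thomsen [15], for which we include a proof. Write $f_m=f_{m1}(w_1)-f_{m2}(w_2)$, and pass to a subsequence that converges to $\phi$ on a Borel set $D$ of probability one. Choose countably many sections $\{w_2:(t_k,w_2)\in D\}$ whose union contains every section of $D$ up to a $P_2$-null set. By Fubini's theorem and absolute continuity, this union has $P_2$-probability one.

Call two real sequences equivalent if their difference converges. Almost surely, $(f_{m2}(W_2))_m$ is equivalent to one of the sequences $(f_{m1}(t_k))_m$, and $(f_{m1}(W_1))_m$ lies in the same class. Subtract a fixed representative of that class from both and pass to the limit. This gives $\phi=\phi_1(W_1)-\phi_2(W_2)$ with measurable $\phi_1,\phi_2$.

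Truncating both components at $\pm r$ gives additive functions that are bounded in absolute value by $|\phi|$ and converge to $\phi$ as $r\to\infty$. By dominated convergence, $\phi\in\mathcal A$. □
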